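# On the Price of Consistency in Provable Copyright Protection

Claude

*Autonomous unpublished manuscript*

> *"[N]o plagiarist can excuse the wrong by showing how much of his work he did not pirate."* (U.S. 2nd Circuit Opinion, Sheldon v. Metro-Goldwyn Pictures Corp., 1936)

## Abstract

Given $n$ safe models and a prompt $x$, the CP-$\Delta$ algorithm of Vyas, Kakade and Barak samples a completion with the smallest possible near access-freeness budget $k_x$. Its answers to different prompts need not be the conditionals of one language model. As a result, a user who interrupts it and asks it to continue can raise its budget from a constant to a quantity linear in the length of the text.

We determine the cost of closing this gap. There is always a single language model whose budget on every prompt is at most $(c_n+\eta)k_x+O_{n,\eta}(1)$, for any $\eta>0$, where

$$c_n=\min_{0<t\le 1}\frac{1+t+\dots+t^{n-1}}{t}.$$

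No smaller factor is possible. Thus the price is $2$ for two safe models, $3$ for three, $3.61\ldots$ for four, and always less than $4$. If all prompts have $k_x\le k$, the best common budget is $k+\ln(n^2k)\pm O(1)$, with the lower bound holding for $n\le e^{k/4}$. None of these bounds depends on the length or the vocabulary. For the KL divergence, in contrast, the optimal factor is $\Theta(n)$.

## 1 Introduction

A generative model trained on copyrighted text may reproduce it. Vyas, Kakade and Barak [VKB23] proposed to control this risk by comparing the deployed model with *safe* models $q_1,\dots,q_n$, chosen so that each protected work is missing from the training set of at least one of them. The model is *$k$-near access-free* (NAF) on a prompt if it makes no output more than $e^k$ times as likely as any safe model does. Their basic construction has $n=2$, and it has $n=m+1$ when a work may occur in $m$ datapoints.

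For text, their CP-$\Delta$ algorithm can be applied in two ways. Applied to each token, as in their experiment, it gives a language model, but the budgets of the tokens add up. Applied to whole completions, a direction they suggest for further study, it attains the optimal budget $k_x$ on each prompt $x$.

The second version, however, depends on where the prompt ends. A user who stops the reply and resubmits the text receives a continuation from a different distribution, with a new budget. The guarantee that survives such requests is that of a single next-token model (Lemma 2.2). We ask how close one such model can come to $k_x$ on all prompts at once.

**Our contributions.** We answer this question with matching upper and lower bounds. To our knowledge, it was not known whether the loss can be bounded independently of the length.

- *The optimal factor:* The best multiplicative loss over all prompts is exactly $c_n$ (Theorem 3.1).
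- *A common budget:* If $k_x\le k$ everywhere, the loss is additive, and is $\ln(n^2k)$ up to an absolute constant when $n\le e^{k/4}$ (Theorem 3.2).
- *The choice of divergence:* For KL, the factor $n$ in the analysis of the geometric mean in [VKB23] cannot be improved below $n/4$ by any language model (Theorem 3.3).
- *A black-box algorithm:* A clipped form of CP-$\Delta$ is a language model with budget at most $2k+\ln(4n)$ on every prompt with $k_x\le k$. On these prompts it needs at most twice as many rejection sampling rounds as CP-$\Delta$ (Theorem 4.4).

**Organization.** Section 2 gives the definitions. Section 3 states the main theorems and proves the lower bounds, and Section 4 proves the upper bounds. Sections 5 and 6 cover earlier work and open questions. Three lemmas are proved in the appendix.

**Note.** Our results concern the mathematical definition of NAF. We make no claim about its legal force.

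## 2 Near Access-Free Language Modeling

Texts form a finite rooted tree, in which a child extends its parent by one token and the leaves are finished texts. Any node may be a prompt. We write $u\preceq v$ if $u$ is a prefix of $v$, and call the leaves $y\succeq x$ the *completions* of $x$.

A *language model* $p$ gives each non-leaf a distribution on its children. We write $p(v|u)$ for the product of these probabilities from $u$ to $v$. For a distribution $P$ on completions, $P(v)$ is the mass of the leaves below $v$, and $P(v|u)=P(v)/P(u)$. Logarithms are natural.

### 2.1 Budgets for Prompts and for Models

Fix safe language models $q_1,\dots,q_n$ with $n\ge2$.

**Definition 2.1 (Budget).** The budget of a language model $p$ on a prompt $x$ is

$$K_x(p)=\max_i\ \max_{y:\,p(y|x)>0}\ \ln\frac{p(y|x)}{q_i(y|x)},$$

where $y$ ranges over the completions of $x$.

This is the NAF parameter of [VKB23] for the divergence $\Delta_{\max}$. Summing over leaves gives $p(v|x)\le e^{K_x(p)}q_i(v|x)$ for all $v\succeq x$.

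On the prompt $x$, CP-$\Delta$ uses the distribution and budget

$$R_x(y)=\frac{\min_i q_i(y|x)}{Z(x)},\qquad k_x=-\ln Z(x),\qquad\text{where } Z(x)=\sum_y\min_i q_i(y|x).$$

No distribution on completions does better: if $P\le e^kq_i(\cdot|x)$ for all $i$, then summing gives $1\le e^kZ(x)$. In particular, $K_x(p)\ge k_x$.

### 2.2 Why a Single Language Model?

A *server* answers each prompt $x$ with a fresh sample from some distribution $\pi_x$ on completions. A *continuing user* reads the reply token by token. After any token, the user may interrupt and submit all the text so far as the next prompt.

**Lemma 2.2 (Continuing users).** If $\pi_x=p(\cdot|x)$ for a language model $p$, then every continuing user who starts at $x$ ends with a text of law $p(\cdot|x)$. For an arbitrary server, there is a language model $p$ such that, for every $x$, the user who always interrupts ends with law $p(\cdot|x)$.

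*Proof.* In the first case each token is drawn from $p$ given the text so far, wherever the interruptions fall. In the second, let the next-token law of $p$ at $u$ be the law of the first token under $\pi_u$. ∎

The budgets that a server can maintain against continuing users are therefore exactly those that a language model can attain. Both forms of CP-$\Delta$ can be far from the best of these.

**Example 2.3.** Let the tokens be *go* and *stop*, and let a text end at *stop* or after $\ell$ tokens. At each step, $q_1$ stops with probability $1/2$ and $q_2$ stops with probability $1/8$. Since $q_1(y|x)\le4q_2(y|x)$, we have $k_x\le\ln4$ for all $x$.

Token-level CP-$\Delta$ chooses *go* with probability $4/5$. In $R_x$, stopping at once has unnormalized weight $1/8$. The other completions have total weight at least $7/64+49/512$ if three or more tokens remain, and at least $1/4$ otherwise. So $R_x$ begins with *go* with probability at least $3/5$.

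Against the user who always interrupts, both algorithms thus produce $\ell$ copies of *go* at least $(6/5)^\ell$ times as often as $q_1$ does. Their budgets are at least $\ell\ln(6/5)$.

## 3 The Price of Consistency

In the constructions below, the probabilities that we specify at a node may sum to less than one. The remaining mass of $q_i$ goes to a leaf to which all other safe models give probability zero. A model with finite budgets never selects such a leaf.

### 3.1 The Optimal Factor

Our main result is the following.

**Theorem 3.1 (Every prompt).** Let $c_n=\min_{0<t\le1}(1+t+\dots+t^{n-1})/t$.

(a) For every $\eta\in(0,1]$ there is $k_0=O(\eta^{-2}\ln(n/\eta))$ with the following property. For any $n$ safe models, some language model $p$ satisfies

$$K_x(p)\le(c_n+\eta)\max\{k_x,k_0\}\quad\text{for all }x.$$

(b) For every $c<c_n$ and every $b$, there are $n$ safe models such that every language model $p$ has a prompt $x$ with $K_x(p)>c\,k_x+b$.

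The first values are $c_2=2$, $c_3=3$, $c_4\approx3.61$ and $c_5\approx3.83$. Taking $t=1/2$ shows that $c_n<4$, and $c_n$ tends to $\min_t 1/(t(1-t))=4$.

The obstruction is that an optimal completion may spend its budget against the safe models one after another. Seen from the prompt, these costs do not add up. Seen from a later prefix, a much cheaper completion may be available, and the model is forced to take it. That completion can then charge a safe model which has already been charged.

**Proof of Theorem 3.1(b).** We may assume $c\ge1$. We first prove a statement about paths, and then turn it into one about models.

*Cost trees.* A cost tree is a finite rooted tree with at most two children per node and a vector in $\mathbb R_{\ge0}^n$ on each edge. The *norm* of a path is the largest coordinate of the sum of its vectors. Let $\mathrm{opt}(u)$ be the least norm of a path from $u$ to a leaf.

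A path from the root to a leaf is *good* if, for every node $u$ on it, the part after $u$ has norm at most $c\cdot\mathrm{opt}(u)$. A tree *forces* $a$ if $\mathrm{opt}(\mathrm{root})\le1$ and every good path costs at least $a$ in coordinate $1$. A single edge with the unit vector $e_1$ forces $1$.

Fix $c<c'<c_n$. We claim that if a tree $T$ forces $a>0$, then some tree forces

$$a'=1+\frac a{c'}+\dots+\Big(\frac a{c'}\Big)^{n-1}.\tag{1}$$

Set $\theta_n=0$ and $\theta_{j-1}=(1+a\theta_j)/c'$ for $j=n,\dots,2$. Take a path $v_0,\dots,v_n$ whose $j$-th edge costs $e_j$. This path has norm $1$. For each $1\le j<n$, attach a copy of $T$ to $v_j$ by an edge of cost zero. In this copy, multiply all costs by $\theta_j$ and exchange coordinates $1$ and $j$. Then $\mathrm{opt}(v_j)\le\theta_j$.

Consider a good path in the new tree, and let $v_j$ be the last of $v_1,\dots,v_n$ that it visits. If $j<n$, its part inside the attached copy is good for that copy. So for every $j$, its cost in coordinate $j$ from $v_{j-1}$ onward is at least $1+a\theta_j$.

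For $j\ge2$ this equals $c'\theta_{j-1}>c\cdot\mathrm{opt}(v_{j-1})$, which is impossible. Hence $j=1$, and the path costs at least $1+a\theta_1=a'$ in coordinate $1$. This proves the claim.

While $a\le c'$, the definition of $c_n$ with $t=a/c'$ gives $a'\ge(c_n/c')a$. Iterating (1) therefore produces a tree that forces some $a>c$. Since $\mathrm{opt}(\mathrm{root})\le1$, this tree has no good path. As the tree is finite, there is $\xi>0$ such that every path from the root to a leaf has a node $u$ after which its norm is at least $c\cdot\mathrm{opt}(u)+\xi$.

*From costs to models.* Let $h$ be the depth of this tree and let $\Lambda$ be large. Under $q_i$, give an edge with cost vector $g$ the probability $\frac12e^{-\Lambda g_i}$. A single optimal path shows that $k_u\le\Lambda\,\mathrm{opt}(u)+h\ln2$.

Let $p$ be a language model. We may assume that all its budgets are finite. Following its most likely tokens then gives a path in the cost tree on which each step has probability at least $1/2$. At some node $u$ of this path,

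$$K_u(p)\ge\Lambda\big(c\cdot\mathrm{opt}(u)+\xi\big)\ge c\,k_u+\Lambda\xi-ch\ln2.$$

For large $\Lambda$, this exceeds $c\,k_u+b$. ∎

### 3.2 A Common Budget for All Prompts

In [VKB23], a model is called $k$-NAF if the same bound $k$ holds on every prompt. For this version of the definition the loss is only additive.

**Theorem 3.2 (Common budget).**

(a) If $k\ge1$ and $k_x\le k$ for all $x$, then some language model $p$ satisfies

$$\max_xK_x(p)\le k+\ln(n^2k)+8.$$

(b) If $2\le n\le e^{k/4}$, there are $n$ safe models with $k_x\le k$ for all $x$ such that every language model $p$ satisfies

$$\max_xK_x(p)\ge k+\ln(n^2k)-7.$$

**Proof of Theorem 3.2(b).** Put $h=\lfloor n/2\rfloor$, $N=\lfloor k/2\rfloor$ and $\gamma=8e^{-k}$. The hypothesis gives $N\ge1$ and $h\gamma\le1/2$. We use safe models $f_1,\dots,f_h,g_1,\dots,g_h$, repeating one of them if $n$ is odd.

*The models.* The root leads to $h$ branches. Branch $j$ has probability $\gamma/h$ under $f_1$, probability $1/h$ under the other $f_i$, and probability $\frac1{2h}+\frac12\mathbf 1[i=j]$ under $g_i$. Each branch is a path of $h$ phases, and a phase consists of $N$ ordinary nodes followed by a gate.

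- An ordinary node on branch $j$ has a *stop* leaf. Its probability is $\gamma/(h^2N)$ under $g_j$ and $1/(2hN)$ under every other model. All remaining mass goes to the next node.
- A gate has an *escape* leaf, of probability $\gamma$ under every model. For $i<h$, the gate of phase $i$ leads to the next phase with probability $\gamma$ under $f_{i+1}$ and $1-\gamma$ under every other model. The last gate has no next phase.

*Each prompt has budget at most $k$.* From any node on a branch, moving to the nearest gate and escaping has probability at least $\gamma/2\ge e^{-k}$ under every model.

From the root, consider the $h^2N$ stop leaves. On the way to any of them, each $f_i$ meets at most one exceptional factor $\gamma$. The other factors for moving along a branch have product at least $(1-\frac1{2hN})^{hN}(1-\gamma)^h\ge\frac14$. So a stop leaf on branch $j$ has probability at least

$$\frac\gamma h\cdot\frac14\cdot\frac1{2hN},\qquad \frac12\cdot\frac14\cdot\frac\gamma{h^2N},\qquad \frac1{2h}\cdot\frac14\cdot\frac1{2hN}$$

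under each $f_i$, under $g_j$, and under the other $g_i$, respectively. All three are at least $\gamma/(8h^2N)$, so $Z(\mathrm{root})\ge\gamma/8=e^{-k}$.

*Every language model needs more.* Suppose that $K_x(p)\le K$ for all $x$, and that

$$e^K\frac{\gamma}{h^2N}\le\frac12\qquad\text{and}\qquad e^K\gamma^22^{N+1}\le\frac12.\tag{2}$$

Choose a branch $j$ that $p$ enters with probability at least $1/h$. By comparison with $g_j$, the model $p$ continues with probability at least $1/2$ at each ordinary node of this branch. Let $\pi_i$ be its escape probability at gate $i$.

Comparison with $f_1$ from the root gives $h^{-1}2^{-N}\pi_1\le e^K\gamma^2/h$, so $\pi_1\le1/2$. If $i<h$ and $\pi_i\le1/2$, comparison with $f_{i+1}$ from gate $i$ gives $2^{-N-1}\pi_{i+1}\le e^K\gamma^2$, so $\pi_{i+1}\le1/2$. But $\pi_h=1$, a contradiction.

Thus (2) fails, and

$$K\ge\min\big\{k+\ln(h^2N/16),\ 2k-(N+8)\ln2\big\}.$$

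Both terms are at least $k+\ln(n^2k)-7$. For the first, use $h\ge n/3$ and $N\ge k/4$. For the second, use $N\ln2\le0.35k$ and $\ln(n^2k)\le k/2+\ln k\le0.65k+1$. ∎

### 3.3 The KL Divergence

Let $K^{\rm KL}_x(p)=\max_i\mathrm{KL}\big(p(\cdot|x)\,\|\,q_i(\cdot|x)\big)$, and let $k^{\rm KL}_x$ be the minimum of this quantity over all distributions on completions.

For KL, CP-$\Delta$ uses the normalized geometric mean of the $q_i(\cdot|x)$. This operation commutes with conditioning on a prefix, so it defines a language model $p$. It also minimizes the sum of the $n$ divergences, so $K^{\rm KL}_x(p)\le n\,k^{\rm KL}_x$. Theorem 3.1 might suggest that a constant factor is possible here too, but it is not.

**Theorem 3.3 (KL).** For every $0\le c<n/4$ and $b\ge0$, there are $n$ safe models such that every language model $p$ has a prompt $x$ with $K^{\rm KL}_x(p)>c\,k^{\rm KL}_x+b$.

*Proof.* The root has level $0$. A node of level $d<r$ has $n$ children, uniform under every model. Its $j$-th child has two successors:

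- a leaf, of probability $\frac12e^{-n2^d\Lambda}$ under $q_j$ and $\frac12$ under the other models;
- a node of level $d+1$, of probability $\frac12$ under every model.

A node of level $r$ has one common leaf, of probability $e^{-2^r\Lambda}$ under every model.

A node of level $d$ has $k^{\rm KL}\le2^d\Lambda+\ln2$: for $d<r$, choose a uniform child and then its leaf. By moving to the next level, each child of this node has $k^{\rm KL}\le2^{d+1}\Lambda+2\ln2$.

Suppose $K^{\rm KL}_x(p)\le c\,k^{\rm KL}_x+b$ for all $x$. If $p$ chooses the leaf with probability $\pi$ at the $j$-th child of a level-$d$ node, this token alone has divergence at least $\pi n2^d\Lambda$ from $q_j$. Hence

$$\pi\le\pi_0:=\frac{2c}n+\frac{2c\ln2+b}{n\Lambda}.$$

Choose $\Lambda$ so that $\pi_0<1/2$. Then $p$ reaches level $r$ with probability at least $(1-\pi_0)^r$. By the chain rule, its budget at the root is at least $(2-2\pi_0)^r\Lambda$. For large $r$ this exceeds $c(\Lambda+\ln2)+b$, a contradiction. ∎

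## 4 Algorithms for Consistent Protection

Our models follow a modification of $R_x$ until it is affordable to start again from the current text. A modification is needed because the log-likelihood ratio between $R_x$ and a safe model can fall and then rise. This is harmless for the prompt $x$, but a later prompt sees only the rise.

Large falls are unlikely. Deleting those paths outright, however, can make conditional probabilities near them much too large. We instead discount them gradually, and use the accumulated discount to pay for a restart.

### 4.1 Plans and Exits

Let $F\le G$ be functions from nodes to $[0,\infty]$. Here $F(v)$ is the budget for a fresh start at $v$, and $G(v)$ is the budget that we finally promise at $v$. A *plan* at $x$ is a distribution $P$ on the completions of $x$. For $x\preceq u\prec v$ with $P(v)>0$, put

$$L(u,v)=\max_i\ln\frac{P(v|u)}{q_i(v|u)}.$$

A node $v\succ x$ with $P(v)>0$ is an *exit* if

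$$L(x,v)+F(v)\le F(x)\qquad\text{and}\qquad L(u,v)+F(v)\le G(u)\ \text{ for all }x\preceq u\prec v.$$

**Lemma 4.1 (Gluing).** Suppose that every non-leaf $x$ with $F(x)<\infty$ has a plan under which every path of positive probability contains an exit. Then some language model $p$ has $K_u(p)\le G(u)$ for all $u$.

To build a plan, fix $x$ and a finite $k\ge k_x$, and let $R=R_x$. On nodes with $R(v)>0$, define

$$\rho_i(v)=\ln\frac{R(v)}{q_i(v|x)}.$$

Then $\rho_i(x)=0$ and $\rho_i\le k$. Along a path drawn from $R$, the process $e^{-\rho_i}$ is a nonnegative supermartingale. Ville's maximal inequality gives

$$\Pr_R\big[\rho_i<-\ln b\text{ somewhere on the path}\big]\le1/b.\tag{3}$$

The next lemma shows that $\rho_i$ is close to an increasing process.

**Lemma 4.2 (Decomposition).** For every $s>0$ we can write $\rho_i=I_i-A_i-C_i$, where all three functions vanish at $x$, the functions $I_i$ and $A_i$ are nondecreasing along paths, $0\le C_i\le s$, and

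$$\mathbb E_{y\sim R}\,A_i(y)\le\frac{k}{e^s-1}.$$

**Lemma 4.3 (Gradual conditioning).** Let $\mathcal E$ be a set of completions with $R(\mathcal E)\ge3/4$, and let $\beta\ge1$. There are a plan $P$ supported on $\mathcal E$ and a function $D$, nondecreasing along paths and with $D(x)=0$, such that whenever $P(v)>0$,

$$P(v)\le4e^{-D(v)}R(v),\tag{4}$$

$$P(v|u)\le30\beta\,e^{-(D(v)-D(u))}R(v|u)\quad\text{for all }x\preceq u\prec v\text{ with }D(u)<\beta.\tag{5}$$

The three lemmas are proved in Appendix A. To combine the last two, define

$$\lambda(u,v)=\max_i\big(I_i(v)-I_i(u)\big),\qquad d(u,v)=\lambda(u,v)-\big(D(v)-D(u)\big),\qquad\Phi=\sum_iI_i-D.$$

Note that $\Phi(x)=0$ and $d(u,v)\le\min\{\lambda(u,v),\,\Phi(v)-\Phi(u)\}$. When $D(u)<\beta$, inequality (5) gives

$$\begin{aligned}L(u,v)&\le\ln(30\beta)+\max_i\big(\rho_i(v)-\rho_i(u)\big)-\big(D(v)-D(u)\big)\\&\le\ln(30\beta)+s+d(u,v).\end{aligned}\tag{6}$$

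### 4.2 The Optimal Constructions

We begin with the common budget, which is the simpler case.

**Proof of Theorem 3.2(a).** Let $F=k+\ln4$ on non-leaves and $F=0$ on leaves. Let $G=k+\ln(1920n^2k)$ everywhere, and note that $\ln1920<8$.

Fix a non-leaf $x$, and take $s=1$ and $\beta=8nk$. Let $\mathcal E$ be the event that $\sum_iA_i(y)\le5nk$ and that every $\rho_i$ stays at least $-\ln(8n)$ along the path. By Markov's inequality and (3), each of the two requirements fails with probability at most $1/8$. Let $P$ be the plan from Lemma 4.3, and fix a leaf $y$ in its support. On the path to $y$,

$$\sum_iI_i\le n(k+1)+5nk\le7nk.$$

*Case 1: $D(y)<\beta$.* By (4), $L(x,y)\le k+\ln4$. By the first line of (6), $L(u,y)\le\ln(30\beta)+k+\ln(8n)=G$ for all $x\preceq u\prec y$. So $y$ is an exit.

*Case 2: $D(y)\ge\beta$.* Let $z$ be the first node on the path with $D(z)\ge\beta$, and let $v$ minimize $\Phi$ on the path from $x$ to $z$. Then $\Phi(v)\le-nk\le-\ln4$, so $v\ne x$.

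By (4) and $\rho_i\le I_i$, we have $L(x,v)\le\ln4+\Phi(v)\le0$. This gives the first exit condition. For $x\preceq u\prec v$, minimality gives $d(u,v)\le0$, so by (6),

$$L(u,v)+F(v)\le k+\ln(4e\cdot30\beta)\le G.$$

Thus $v$ is an exit, and Lemma 4.1 completes the proof. ∎

**Proof of Theorem 3.1(a).** Let $t$ attain the minimum in $c_n$. Since $1/t\le c_n<4$, we have $t>1/4$. Set

$$\delta=\frac\eta5,\qquad\theta=\frac\delta{10},\qquad a_0=1+t+\dots+t^{n-1},\qquad a=a_0+\delta,\qquad c=\frac at.$$

Then $a_0=tc_n\le4$, $a\le5$, and $a\le c\le c_n+4\delta$. For a given $k$ we will use

$$s=\ln(1+4nk),\qquad\beta=2(n+5)k,\qquad\sigma=1+s+\ln(30\beta).$$

Since $\sigma=O(\ln(nk))$, we can choose $k_0\ge1$ with $k_0=O(\eta^{-2}\ln(n/\eta))$ such that $\sigma\le\delta\theta k$ for all $k\ge k_0$.

Let $\kappa(v)=\max\{k_v,k_0\}$ on non-leaves and $\kappa(v)=0$ on leaves. We apply Lemma 4.1 with $F=a\kappa$ and $G=(c+\delta)\kappa\le(c_n+\eta)\kappa$.

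*The plan.* Fix a non-leaf $x$ with $k:=\kappa(x)<\infty$. The event $\mathcal E=\{\sum_iA_i(y)\le1\}$ has probability at least $3/4$ by Lemma 4.2 and Markov's inequality. Take $P$ from Lemma 4.3, and fix a path of positive probability. Put $k'=k+1+s\le(1+\theta)k$.

On this path, $I_i\le k'$ and $\rho_i\ge-1-s$. At each of its nodes $v$ we have $R(\cdot|v)\le e^{k-\rho_i(v)}q_i(\cdot|v)$ for all $i$. Since $k_v$ is the optimal budget at $v$, it follows that $\kappa(v)\le k'$.

Let $z$ be the first node on the path with $D(z)\ge\beta$ or $\kappa(z)\le\theta k$. It exists because $\kappa$ vanishes at the leaf. We will find a node $v$ with $x\preceq v\preceq z$ such that

$$d(x,v)+a\kappa(v)\le ak-\sigma,\tag{7}$$

$$d(u,v)+a\kappa(v)\le c\,\kappa(u)\quad\text{for all }x\preceq u\prec v.\tag{8}$$

This suffices. Inequality (7) rules out $v=x$. Every $u$ with $x\preceq u\prec v$ has $D(u)<\beta$ and $\sigma\le\delta\theta k\le\delta\kappa(u)$. By (6), $L(u,v)\le d(u,v)+\sigma$, so (7) and (8) make $v$ an exit.

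*Case 1: $D(z)\ge\beta$.* Let $v$ minimize $\Phi+a\kappa$ on the path from $x$ to $z$. For $x\preceq u\prec v$,

$$d(u,v)+a\kappa(v)\le\Phi(v)+a\kappa(v)-\Phi(u)\le a\kappa(u),$$

which gives (8). Inequality (7) follows from

$$d(x,v)+a\kappa(v)\le\Phi(z)+a\kappa(z)\le(n+5)k'-\beta\le0.$$

*Case 2: $\kappa(z)\le\theta k$.* Start with $v=z$. As long as some $u$ with $x\preceq u\prec v$ satisfies $\lambda(u,v)+a\kappa(v)>c\,\kappa(u)$, replace $v$ by $u$. The final node $v$ satisfies (8), since $d\le\lambda$.

List the nodes visited as $v=v_0\prec v_1\prec\dots\prec v_J=z$. Put $\lambda_0=\lambda(x,v_0)$ and $\lambda_j=\lambda(v_{j-1},v_j)$ for $j\ge1$. Because $a=tc$, each replacement gives

$$a\kappa(v_{j-1})<t\big(\lambda_j+a\kappa(v_j)\big).$$

Chaining these inequalities yields

$$\lambda_0+a\kappa(v)\le\sum_{j=0}^Jt^j\lambda_j+a\theta k.$$

Each $\lambda_j$ lies in $[0,k']$, and $\sum_j\lambda_j\le\sum_iI_i(z)\le nk'$. The weights $t^j$ are nonincreasing, so the weighted sum is at most $k'$ times the sum of the first $n$ weights. This is $a_0k'$. Therefore

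$$d(x,v)+a\kappa(v)\le a_0(1+\theta)k+a\theta k\le a_0k+9\theta k=ak-\theta k\le ak-\sigma,$$

which is (7). ∎

### 4.3 A Black-Box Algorithm

The constructions above inspect the whole tree. With a larger budget, it is enough to sample from the safe models and evaluate their token probabilities. We assume here that all these probabilities are positive, as they are for softmax models.

> **Algorithm 1: Clipped CP at threshold $k$**
>
> **Weights:** Let $H=2ne^k$ and $w_i(\mathrm{root})=1$. For a child $v$ of $u$, set
> $$w_i(v)=\min\Big\{w_i(u)q_i(v|u),\ H\min_jw_j(u)q_j(v|u)\Big\}.$$
> Write $\mu(v)=\min_iw_i(v)$.
>
> **On prompt $x$:** Compute the weights along $x$, and choose $i$ with $w_i(x)=\mu(x)$.
>
> **Repeat:** Draw $y\sim q_i(\cdot|x)$, and return it with probability $\mu(y)/\big(\mu(x)q_i(y|x)\big)$.

**Theorem 4.4 (Clipped CP).** Algorithm 1 samples from a single language model $p$. On every prompt with $k_x\le k$,

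$$K_x(p)\le k+k_x+\ln(4n),$$

and each round accepts with probability at least $Z(x)/2$.

For comparison, the rejection sampler for $R_x$ in [VKB23, Section 3.2] accepts with probability $Z(x)$. The theorem makes no assumption about prompts other than $x$.

*Proof.* For every $j$ and every completion $y$ of $x$,

$$\mu(y)\le w_j(x)q_j(y|x)\le H\mu(x)q_j(y|x).\tag{9}$$

So the acceptance rule is valid, and the output has law $\mu(y)/M(x)$, where $M(x)=\sum_{y\succeq x}\mu(y)$ is a sum over leaves. These laws are the conditionals of one measure on leaves, so they form a language model.

Let $k_x\le k$. Call $y$ *tame* if $q_i(v|x)\le Hq_j(v|x)$ for all $i,j$ and all $x\preceq v\preceq y$. By (3) with $b=2n$, and since $\rho_j\le k$, the tame leaves have $R_x$-probability at least $1/2$.

Along the path to a tame leaf, $w_i(v)\ge\mu(x)q_i(v|x)$ for all $i$. This follows by induction, because both terms in the minimum defining $w_i(v)$ satisfy the bound. Summing over tame leaves gives $M(x)\ge\mu(x)Z(x)/2$.

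The acceptance probability is $M(x)/\mu(x)\ge Z(x)/2$. By (9), $p(y|x)\le(2H/Z(x))\,q_j(y|x)$ for every $j$, which is the claimed budget. ∎

## 5 Related Works

The NAF definition, CP-$\Delta$ and its rejection sampler are due to Vyas, Kakade and Barak [VKB23]. Elkin-Koren et al. [EHLM24] give a lower bound for a single prompt in terms of total variation. Kalai, Kalai and Zamir [KKZ25] extend the sampler to other safety goals and prove it optimal for a fixed prompt, noting that repeated calls can accumulate leakage. Our lower bounds come from the requirement that the answers to different prompts fit together.

CP-Fuse [ADPY25] balances two models token by token. Anchored Decoding [HHY+26] controls the sum of per-token divergences from one safe model within a response. Chan et al. [CLK+26] study the difference between token-level and string-level ensembles, and how to sample from the latter.

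Li, Shen and Kawaguchi [LSK24] and Cohen [Coh25] show that NAF can fail under repeated queries. The closest observation to our problem is by Vijayavallabh [Vij26, Proposition 5 and Remark 1]. That paper certifies selection among draws of one safe model independently of length, and shows that conditioning on part of a reply can make the likelihood ratio unbounded. With one safe model the issue is utility, since that model itself has budget zero. With several, even the existence of a good model is in question, and this is what we settle.

Several of our tools adapt classical ideas. Lemma 4.2 uses two-sided reflection, a capped form of Page's CUSUM statistic [Pag54]. Lemma 4.3 reweights paths by a running extremum, as in the penalisations of Roynette, Vallois and Yor [RVY06]. The limit $c_n\to4$ parallels the doubling constant of online bidding [CKNY08]. Jones's factorization of $A_p$ weights [Jon80] suggested to us that a length-free bound should exist. Our proofs use no theorem from these papers.

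## 6 Discussion

The optimal budgets of CP-$\Delta$ cannot in general be kept once users may interrupt and continue. They can be kept within the factor $c_n+\eta$ and an additive constant, however long the text and however often it is interrupted. The guarantee covers users who keep what they have read. It does not cover users who discard replies, edit the text, or combine separate conversations.

We have optimized only the NAF budget, and we prove no separate guarantee on output quality. The constructions attaining Theorems 3.1 and 3.2 can take exponential time, and we do not know whether their budgets are attainable at the oracle cost of Algorithm 1. Also open are the exact constant for KL, and the optimal common budget when $k\ll1$ or $n>e^{k/4}$.

## A Proofs for Section 4

**Proof of Lemma 4.1.** By induction from the leaves, we construct for each node $x$ a language model $p^x$ on its subtree such that

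$$K_x(p^x)\le F(x)\qquad\text{and}\qquad K_u(p^x)\le G(u)\ \text{ for all }u\succeq x.$$

At a leaf the budget is zero. If $F(x)=\infty$, choose the first token arbitrarily and use $p^v$ below each child $v$.

Otherwise let $P$ be the plan at $x$. On each path from $x$ to a leaf, mark the first node that is an exit or has $P$-probability zero. Every path has a marked node. Above the marked nodes, use the conditional probabilities of $P$. From each marked node $v$ onward, use $p^v$.

The required bounds hold at and below marked nodes by induction. If $u$ is above them and $p^x(y|u)>0$, then the marked node $v$ on the path to $y$ has $P(v)>0$, so it is an exit. For every $i$,

$$\ln\frac{p^x(y|u)}{q_i(y|u)}\le L(u,v)+F(v).$$

The right side is at most $G(u)$, and at most $F(x)$ when $u=x$. Finally, take $p=p^{\mathrm{root}}$. ∎

**Proof of Lemma 4.2.** We drop the index $i$. For a child $v$ of $u$ with $R(v)>0$, let $\zeta=C(u)-\rho(v)+\rho(u)$, and define

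$$C(v)=\min\{s,\max\{0,\zeta\}\},\qquad I(v)=I(u)+\max\{0,-\zeta\},\qquad A(v)=A(u)+\max\{0,\zeta-s\}.$$

Then $\rho=I-A-C$ by induction. It remains to bound the expectation of $A$.

The function $f(\zeta)=e^\zeta-\zeta$ is convex, has its minimum $1$ at $0$, and has slope $e^s-1$ at $s$. Therefore

$$f(C(v))+(e^s-1)\big(A(v)-A(u)\big)\le f(\zeta).$$

For a child $v\sim R(\cdot|u)$ we have $\mathbb E\,e^{\rho(u)-\rho(v)}\le1$, and so

$$\mathbb E f(\zeta)\le f(C(u))+\mathbb E\big[\rho(v)-\rho(u)\big].$$

Thus $f(C)+(e^s-1)A-\rho$ is a supermartingale that starts at $1$. At a leaf, $f(C)\ge1$ and $\rho\le k$. Hence $(e^s-1)\,\mathbb E A(y)\le k$. ∎

**Proof of Lemma 4.3.** On nodes with $R(v)>0$, define

$$S(v)=R(\mathcal E|v),\qquad\psi(v)=\min\Big\{1,\ 2\min_{x\preceq u\preceq v}S(u)\Big\},\qquad D(v)=-\beta\ln\psi(v).$$

Then $D(x)=0$, and $D$ is nondecreasing along paths. Let $W(v)=\mathbb E_R[\psi(y)^\beta\mid v]$. Since $\psi$ is nonincreasing, $W(v)\le\psi(v)^\beta=e^{-D(v)}$.

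We now bound $W$ from below. The process $1-S$ is a nonnegative martingale. For $0\le\tau<S(u)$, the maximal inequality gives

$$\Pr_R\big[S\ge\tau\text{ from }u\text{ onward}\mid u\big]\ge1-\frac{1-S(u)}{1-\tau}\ge S(u)-\tau.\tag{10}$$

Taking $u=x$ and $\tau=1/2$ shows that $W(x)\ge1/4$.

Next suppose $D(u)<\beta$, so that $\psi(u)>1/e$. Take $\tau=\frac{\psi(u)}2\cdot\frac\beta{\beta+1}$. Since $S(u)\ge\psi(u)/2$, the event in (10) has probability at least

$$\frac{\psi(u)}{2(\beta+1)}\ge\frac1{4e\beta}.$$

On this event, $\psi(y)^\beta\ge\psi(u)^\beta\big(\frac\beta{\beta+1}\big)^\beta\ge e^{-D(u)}/e$. Hence

$$W(u)\ge\frac{e^{-D(u)}}{4e^2\beta}\ge\frac{e^{-D(u)}}{30\beta}.$$

Define $P(y)=R(y)\psi(y)^\beta/W(x)$. A leaf outside $\mathcal E$ has $\psi(y)=0$, so $P$ is supported on $\mathcal E$. Finally,

$$P(v)=R(v)\frac{W(v)}{W(x)}\qquad\text{and}\qquad P(v|u)=R(v|u)\frac{W(v)}{W(u)},$$

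so the bounds on $W$ give (4) and (5). ∎
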